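\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}

\begin{document}

\begin{center}
{\bf\large Exactly Valid Instruments for Mixed Frequency\\ Regressions and Specification Tests}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Durbin--Wu--Hausman comparison of time averaging with mixed data sampling (MIDAS) calls for an instrument that remains valid when the aggregation weights are wrong. Liu and Rho (2018) gave instruments whose covariance with the error is $O(m^{-1})$, where $m$ is the frequency ratio, for i.i.d.\ or AR(1) regressors and one family of weights. We construct an instrument for which this moment is exactly zero. It is computed from the data without tuning, and it is valid for every sample size $T$, every $m$, every weight vector and every strictly exogenous regressor with stationary square-integrable increments. For linear processes it gives a root-$T$ asymptotically normal slope estimator whenever $\log m=o(T^{1/4})$, with no sparsity, smoothness or eigenvalue condition. In a Gaussian benchmark with $m/T\to\infty$ the estimator is minimax, including the constant. The construction also gives a specification test for both small and large frequency ratios.\\
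\textit{key words}: MIDAS regression; valid instrument; Durbin--Wu--Hausman test; temporal aggregation; high-dimensional inference.
\end{abstract}

\section{Introduction}

Suppose that a response is observed in $T$ periods and a regressor is observed $m$ times in each period. Time averaging combines the $m$ observations with weights fixed in advance. The MIDAS model of Ghysels et al.\ (2004) estimates the weights within a parametric family. Either approach can give an inconsistent slope if its weights are misspecified. The unrestricted regression on all $m$ lags (Foroni et al., 2015) is free of this problem, but it requires $m<T$.

Andreou et al.\ (2010) proposed checking time averaging by a Durbin--Wu--Hausman (DWH) test. Miller (2018) developed variable addition tests, and Groenvik and Rho (2018) gave a self-normalized version. Liu and Rho (2018) asked which instruments the DWH test should use. Their Theorem 2 shows that two fixed weighted averages have covariance $O(m^{-1})$ with the error of the time-averaged model, for i.i.d.\ or AR(1) regressors and a one-parameter family of true weights. As we show below, a bound of this order does not make two stage least squares (2SLS) consistent, even as $m\to\infty$.

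Later methods for regressions with many lags rely on sparsity or grouping of the coefficients (Babii et al., 2024; Corillon et al., 2026). For unrestricted coefficients, the closest work we know is Zhu and Bradic (2018). With independent observations, they test a linear functional of the coefficients when the covariance matrix of the regressors is known or satisfies a sparsity condition. Without such information, inference with more regressors than observations faces impossibility results (Verzelen and Gassiat, 2018; Bradic et al., 2022).

This paper shows that stationarity of the high-frequency series can take the place of that information. Section 2 constructs an instrument that is exactly valid in finite samples (Theorem 1). It then derives root-$T$ limit theory for frequency ratios that may exceed every power of $T$ (Theorem 2). We know of no earlier feasible instrument with either property for unrestricted weights and dynamics when $m\ge T$. Section 3 gives the specification test and two lower bounds. The proofs are collected in the appendices.

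Several ingredients have precedents. The population version of our instrument is the minimum variance filter of Capon (1969), and it is also the synthesized regressor of Zhu and Bradic (2018). Harris (2020) used a window of time shifts to obtain finite sample guarantees from stationarity alone, in a test of independence. Concentration of sliding-window covariance matrices is known for white Gaussian input (Oymak and Ozay, 2019). Our matrix bounds iterate the noncommutative Khintchine inequality, as in Haagerup and Pisier (1993).

We use the following notation. Put $N=mT$. For an integer $i$, let $\bx_i=(x_{i/m},x_{(i-1)/m},\ldots,x_{(i-m+1)/m})'$, so that $\bx_{tm}$ holds the observations of period $t$. Let $X_s$ be the $T\times m$ matrix with rows $\bx_{tm+s}'$, $t=1,\ldots,T$, and let $X=X_0$. The vectors of ones of lengths $m$ and $T$ are $\one$ and $\mathbf j$. We write $P_A$ for the projection onto the columns of $A$, $M_A=I-P_A$ and $M=M_{\mathbf j}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. For a stationary regressor, $\Sigma=\Var(\bx_i)$. Constants $C$ do not depend on $m$ or $T$.

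\section{Choice of Instrumental Variables Based on Shifted Samples}

The data follow
\begin{equation}\label{model}
y_t=\beta_0+\beta_1\bx_{tm}'\pi+u_t,\qquad \one'\pi=1,\qquad t=1,\ldots,T.
\end{equation}
The weight vector $\pi$ is otherwise unrestricted. Time averaging uses a known $\pi_0$ with $\one'\pi_0=1$, such as the flat vector $\one/m$ or the end-of-period vector $(1,0,\ldots,0)'$. With $x_t^A=\bx_{tm}'\pi_0$,
\begin{equation}\label{avg}
y_t=\beta_0+\beta_1x_t^A+u_t^A,\qquad u_t^A=u_t+\beta_1\bx_{tm}'(\pi-\pi_0).
\end{equation}
An instrument is valid if it is uncorrelated with $u_t^A$.\footnote{This is the error defined in Section 2 of Liu and Rho (2018), and it is the one that governs consistency for $\beta_1$. Their Appendix B works instead with the residual from projecting $y_t$ on $(1,x_t^A)$. The two errors coincide for flat $\pi_0$ and an i.i.d.\ regressor.} Liu and Rho (2018) take $\pi_j(\theta)\propto(2-j/m)^{4\theta}$ as the true weights. Their instruments are $\bx_{tm}'\Upsilon_1$ and $\bx_{tm}'\Upsilon_2$, where $\Upsilon_{1j}\propto0.9^{j-1}$ and $\Upsilon_{2j}\propto m+1-j$ each sum to one. We first record what fixed instrument weights can achieve.

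\begin{prop}\label{fixed}
Suppose that the regressor is covariance stationary and uncorrelated with $u_t$, that $\Sigma$ is nonsingular, and that $\beta_1\ne0$.
\begin{enumerate}
\item If $\Upsilon$ is a multiple of $\Sigma^{-1}\one$, then $\bx_{tm}'\Upsilon$ is valid for every $\pi$. No other nonrandom $\Upsilon$ gives an instrument that is valid at $\pi(\theta)$ for all $\theta$ in an open interval.
\item Let the regressor be i.i.d.\ and let $\pi_0$ be flat. As $m\to\infty$, the population 2SLS slope based on a constant, $\Upsilon_1$ and $\Upsilon_2$ converges to
\[
\beta_1\int_0^12(1-s)(2-s)^{4\theta}ds\Big/\int_0^1(2-s)^{4\theta}ds .
\]
This differs from $\beta_1$ for every $\theta\neq0$, and it equals $43\beta_1/31$ at $\theta=1$.
\end{enumerate}
\end{prop}

The bias in (b) persists because the covariance of the instruments with $x_t^A$ is also of order $m^{-1}$. Part (a) identifies the right weights. For an AR(1) regressor with coefficient $\varphi$, they are proportional to $(1,1-\varphi,\ldots,1-\varphi,1)'$. In general they minimize $w'\Sigma w$ subject to $\one'w=1$, and they have to be estimated.

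If $m<T$, one can replace $\Sigma$ by $T^{-1}X'MX$. The resulting 2SLS slope is the sum of the unrestricted lag coefficients. If $m\ge T$, the sample minimum is generically zero and this instrument vanishes. We therefore also use the windows that straddle two periods. A general constraint $c'w=1$, with $c\ne0$, will be useful in Section 3. The instrument for (\ref{avg}) corresponds to $c=\one$.

\medskip
\noindent\textbf{Algorithm 1} [The instrument]
\begin{enumerate}[label=\arabic*.]
\item Compute $\widehat\Sigma_s=T^{-1}X_s'MX_s$ for $|s|<m$. For $r=0,\ldots,m-1$, put $\bar\Sigma_r=m^{-1}\sum_{s=r-m+1}^{r}\widehat\Sigma_s$.
\item Let $\widehat w_r$ minimize $w'\bar\Sigma_rw$ subject to $c'w=1$. If there are several minimizers, take the shortest.
\item Set $z=MX\widehat w$, where $\widehat w=m^{-1}\sum_{r=0}^{m-1}\widehat w_r$.
\end{enumerate}

The algorithm needs the regressor for one extra period at each end of the sample. This can be arranged by discarding two observations of the response.

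\begin{assump}\label{a1}
Consider model (\ref{model}).
\begin{enumerate}
\item The increments $x_{i/m}-x_{(i-1)/m}$ are strictly stationary and have finite variance.
\item $E u_t^2<\infty$, and $u_t$ has conditional mean zero given the regressor series.
\end{enumerate}
\end{assump}

Part (a) covers every strictly stationary regressor with finite variance, including nonlinear and long memory processes. It also covers unit roots. Part (b) is stronger than the zero correlation assumed by Liu and Rho (2018). We use it because $z$ is a nonlinear function of the regressor.

\begin{thm}\label{exact}
Let Assumption \ref{a1} hold, and let $T\ge2$ and $m\ge2$. Put $\bar\nu=E(\widehat w_0'\bar\Sigma_0\widehat w_0)$. Then
\begin{equation}\label{identity}
E(T^{-1}X'z)=\bar\nu\,c .
\end{equation}
In particular, for $c=\one$ and all $\pi$ and $\pi_0$,
\[
E\Big(\frac1T\sum_{t=1}^Tz_tu_t^A\Big)=0\qquad\text{and}\qquad E\Big(\frac1T\sum_{t=1}^Tz_tx_t^A\Big)=\bar\nu .
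\]
If the increments in the sample have a joint density, then $\bar\nu>0$.
\end{thm}

Appendix A proves Proposition \ref{fixed} and Theorem \ref{exact}. Exactness comes from the average over $r$, which places the observed shift $s=0$ once in each of the $m$ positions of the pooling window.

Proposition \ref{fixed}(b) shows that a statement about moments needs to be backed by a statement about the estimator. From now on $T\to\infty$. The ratio $m\ge2$, the vectors $c$ and $\pi_0$, and all parameters may vary with $T$, so the results are uniform in them.

\begin{assump}\label{a2}
The following hold for a fixed constant $K$.
\begin{enumerate}
\item $x_{i/m}=\mu+\sum_{j\in\mathbb Z}\psi_j\eta_{i-j}$ and $u_t=\sum_{j\in\mathbb Z}\chi_j\varepsilon_{tm-j}$, where $\psi$ and $\chi$ are nonzero square-summable sequences. The sequences $\eta$ and $\varepsilon$ are i.i.d.\ and mutually independent. Their laws are fixed, with mean zero, variance one and finite fourth moment.
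\item $\Var(\sum_ta_t'\bx_{tm})\le K\sum_t\Var(a_t'\bx_{tm})$ for all finite sequences of vectors $a_t$.
\item With $\sigma^2=\Var(u_t)$, the covariance matrix of any finite stretch of $u_t$ has eigenvalues in $[\sigma^2/K,K\sigma^2]$. Also, $|\Cov(u_t,u_{t+h})|\le K\sigma^2/|h|$ for $h\neq0$.
\item $\delta_T:=\{(\log N)^4/T\}^{1/6}\to0$.
\end{enumerate}
\end{assump}

Part (b) limits dependence between periods only. It holds if the ratio of the supremum to the infimum of the spectral density is at most $K$, with no smoothness required. It also holds with $K=1+2\sum_{h\ge1}\rho_h$, where $\rho_h$ is the largest canonical correlation between $\bx_0$ and $\bx_{hm}$. This covers all moving averages of order $O(m)$, and AR(1) regressors with coefficient $e^{-a/m}$ for fixed $a>0$. The matrix $\Sigma$ is nonsingular because the regressor has a spectral density, but its condition number is unrestricted. The design of Liu and Rho (2018) satisfies (a)--(c) when its innovations are independent and have four moments.

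Define the infeasible instrument and its variance by
\[
w=\frac{\Sigma^{-1}c}{c'\Sigma^{-1}c},\qquad Z_t=w'(\bx_{tm}-\mu\one),\qquad \nu=\Var(Z_t)=\frac1{c'\Sigma^{-1}c}.
\]
For a nonrandom $d$ with $c'd=0$, put $U_t(d)=u_t+d'(\bx_{tm}-\mu\one)$ and
\begin{gather*}
q_s=T^{-1/2}\sum_{t=1}^Tw'(\bx_{tm+s}-\mu\one)(\bx_{tm+s}-\mu\one)'d,\\
L(d)=T^{-1/2}Z'U(d)-\sum_{|s|<m}\frac{m-|s|}{m^2}\,q_s .
\end{gather*}
Let $V(d)=\Var L(d)$ and $V^*(d)=\Var\{T^{-1/2}Z'U(d)\}$. Note that $U_t(d)=u_t^A$ when $c=\one$ and $d=d^A:=\beta_1(\pi-\pi_0)$.

\begin{thm}\label{clt}
Let Assumption \ref{a2} hold.
\begin{enumerate}
\item $T^{-1}\sum_t(z_t-Z_t)^2=O_p(\nu/T)$.
\item $T^{-1/2}z'U(d)=L(d)+O_p\big(\delta_T\{\nu\Var U_t(d)\}^{1/2}\big)$, and
\[
\nu\sigma^2/K\le V(d)\le V^*(d)\le C\nu\Var U_t(d).
\]
If $\Var U_t(d)=O(\sigma^2)$, then $z'U(d)/\{TV(d)\}^{1/2}\xrightarrow{d}N(0,1)$.
\item Let $\kappa=\beta_1c'\pi$, $\widehat\kappa=z'y/z'z$ and $d^*=\beta_1\pi-\kappa w$. If $\Var U_t(d^*)=O(\sigma^2)$ and $\delta_T^2\Var(y_t)=o(\sigma^2)$, then
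\[
\sqrt T\,\nu\,(\widehat\kappa-\kappa)/V(d^*)^{1/2}\xrightarrow{d}N(0,1).
\]
\item Let $c=\one$, and let $\widehat\beta_1=z'y/z'x^A$ be the 2SLS slope. If $\Var(u_t^A)=O(\sigma^2)$ and $T\nu/\Var(x_t^A)\to\infty$, then
\[
\sqrt T\,\nu\,(\widehat\beta_1-\beta_1)/V(d^A)^{1/2}\xrightarrow{d}N(0,1).
\]
\end{enumerate}
\end{thm}

The proof occupies Appendices B and C. Both conditions in (c) hold if the population $R^2$ of (\ref{model}) stays away from one. For $c=\one$ we have $\kappa=\beta_1$, and $\widehat\kappa$ is 2SLS with the first stage slope set to its population value of one. The last condition in (d) says that the instrument is not weak. In the design of Liu and Rho (2018) it always holds for flat $\pi_0$, while for end-of-period sampling it requires $m=o(T)$. The estimator in (c) needs no such condition.

\begin{remark}
Since $V\le V^*$, estimating the $m$ instrument weights never raises the asymptotic variance, even when $m$ is far larger than $T$. A similar effect is known for estimated propensity scores (Hirano et al., 2003).
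\end{remark}

\begin{remark}
With several regressors whose increments are jointly stationary, one can stack their windows in $\bx_i$. Identity (\ref{identity}) and its proof are unchanged. Taking $c$ to be the indicator of one regressor's block gives an instrument that is uncorrelated with the aggregation errors of all the regressors.
\end{remark}

\section{Specification Test and Comparison with Other Methods}

We now test $H_0:\pi=\pi_0$. Comparing two estimators of $\beta_1$ is not always enough for this purpose. With flat $\pi_0$ and an i.i.d.\ regressor, least squares in (\ref{avg}) is consistent for every $\pi$. We therefore apply Algorithm 1 to a contrast $c$ with $c'\pi_0=0$, so that $\kappa=\beta_1c'\pi$ is zero under $H_0$. A natural choice compares the mean lags of $\pi_0$ and $\pi$:
\begin{equation}\label{lag}
c_j=\sum_{i=1}^m i\,\pi_{0,i}-j,\qquad j=1,\ldots,m.
\end{equation}

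\noindent\textbf{Algorithm 2} [The test]
\begin{enumerate}[label=\arabic*.]
\item Obtain $z$ from Algorithm 1 with $c'\pi_0=0$. Let $\widehat u=M_{X^A}y$, where $X^A=[\mathbf j,x^A]$.
\item Put $\widehat\gamma_z(h)=T^{-1}\sum_{t\le T-|h|}z_tz_{t+|h|}$, and define $\widehat\gamma_{\widehat u}$ likewise. For an integer bandwidth $B$, refer
\[
\lambda_T=\frac{(z'\widehat u)^2}{T\widehat V},\qquad \widehat V=\sum_{|h|<B}\Big(1-\frac{|h|}B\Big)\widehat\gamma_z(h)\widehat\gamma_{\widehat u}(h),
\]
to the $\chi_1^2$ distribution.
\end{enumerate}

This is a DWH test, since $z'\widehat u$ is the numerator of the difference between the 2SLS slope with instrument $x^A+z$ and the least squares slope. Let $\sigma_*^2$ be the residual variance in the population regression of $y_t$ on $(1,x_t^A)$.

\begin{thm}\label{test}
Let Assumption \ref{a2} hold, and let $B\to\infty$ with $B=o(\sqrt T)$.
\begin{enumerate}
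\item Under $H_0$, $\lambda_T\xrightarrow{d}\chi_1^2$. More generally, if $\sigma_*/\sigma\to1$ and $T\nu^2\kappa^2/V(0)\to\Lambda<\infty$, the limit is $\chi_1^2$ with noncentrality $\Lambda$.
\item If $T\nu\kappa^2/\sigma_*^2\to\infty$, then $\lambda_T\xrightarrow{p}\infty$.
\end{enumerate}
\end{thm}

The proof is in Appendix C. Take the contrast (\ref{lag}) and $\beta_1\ne0$. For flat $\pi_0$, we have $\kappa\ne0$ at every monotone $\pi\ne\pi_0$. For $\pi_0=(1,0,\ldots,0)'$, we have $\kappa\neq0$ at every nonnegative $\pi\ne\pi_0$. The test is thus consistent against all these fixed alternatives for each $m\ge2$.

In the design of Liu and Rho (2018), with $\theta\neq0$ and $\beta_1\neq0$ fixed, we have $\nu\ge m^{-3}/C$ and $\sigma_*^2\le C/m$. Moreover $|\kappa|\ge m/C$, because $\kappa/m$ is never zero and has a nonzero Riemann limit. Hence $T\nu\kappa^2/\sigma_*^2\ge T/C$, and consistency holds along every sequence of frequency ratios allowed by Assumption \ref{a2}(d). Their restriction to large $m$ is not needed.

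We report no simulations. Instead, the next theorem compares $\widehat\kappa$, for $c=\one$, with all other estimators of $\beta_1$. Let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{lower}
Let the errors be i.i.d.\ $N(0,\sigma^2)$ and independent of the regressor. Let $\widetilde\beta_1$ be any sequence of estimators.
\begin{enumerate}
\item Suppose it is known that the regressor is i.i.d.\ $N(0,1)$ and that $\sigma=1$. Let $m/T\to\infty$. Fix $\tau>0$, and let $\mathcal P$ consist of the parameters with $\pi\ge0$, $0\le\beta_1\le\sqrt m\log m$ and $\beta_1\|\pi-\one/m\|\le\tau$. For every $a>0$,
\[
\limsup_{T\to\infty}\inf_{\mathcal P}P\Big\{\sqrt{T/m}\,|\widetilde\beta_1-\beta_1|\le a\sqrt{1+\tau^2}\Big\}\le2\Phi(a)-1 .
\]
If $(\log m)^{10}=o(T)$, then $\widehat\kappa$ attains this bound for every $\tau$ and $a$.
\item Suppose instead that the vectors $\bx_{tm}$ are i.i.d.\ $N(0,\Sigma)$, where $\Sigma$ is unknown and need not be Toeplitz, and that $(y,X)$ is observed. Let $\mathcal Q$ consist of the parameters with $I/2\preceq\Sigma\preceq2I$, $\sigma^2\in[1,2]$, $\beta_1/\sqrt m\in[1,2]$ and $0\le\pi_j\le2/m$. If $0<\Delta\le1/4$ and $\Delta=o(\sqrt m/T)$, then
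\[
\liminf_{T\to\infty}\sup_{\mathcal Q}P\big\{|\widetilde\beta_1-\beta_1|/\sqrt m\ge\Delta/2\big\}\ge1/2 .
\]
\end{enumerate}
\end{thm}

Appendix D contains the proof. Part (b) adapts the mixture arguments behind the impossibility results cited in Section 1. It shows that high-frequency stationarity cannot simply be dropped. Without it, a relative error of order $T^{-1/2}$ is unattainable once $m/T\to\infty$, and uniform consistency is unattainable once $m/T^2\to\infty$.

\section{Conclusion}

Pooling shifted samples, and averaging over the position of the pooling window, replaces the $O(m^{-1})$ bound of Liu and Rho (2018) by an exact zero. It does so for arbitrary weights and unknown dynamics. The resulting slope estimator is root-$T$ consistent far beyond the range $m<T$ of the unrestricted regression.

The results assume strict exogeneity, and the limit theory further assumes linear processes with four moments. Optimality is proved only in the Gaussian benchmark with $m/T\to\infty$. When $m$ is small relative to $T$, the unrestricted regression can be more efficient. We have not treated efficiency for $m$ proportional to $T$, or estimation of $V(d)$ far from the null.

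\appendix

\section{Fixed Instruments and Finite Sample Validity}

\begin{proof}[Proof of Proposition \ref{fixed}]
(a) We have $\Cov(\bx_{tm}'\Upsilon,u_t^A)=\beta_1a'\pi$, where $a=\Sigma\Upsilon-(\pi_0'\Sigma\Upsilon)\one$. The vector $a$ is zero exactly when $\Sigma\Upsilon$ is a multiple of $\one$. The functions $\theta\mapsto(2-j/m)^{4\theta}$, $j=1,\ldots,m$, are linearly independent on every open interval. So $a'\pi(\theta)=0$ on such an interval forces $a=0$.

(b) The population slope is $\beta_1\pi_0'P\pi/\pi_0'P\pi_0$, where $P$ projects onto the span of $\Upsilon_1$ and $\Upsilon_2$. The vectors $\sqrt m\,\pi_0$, $\sqrt m\,\pi$ and $\Upsilon_2/\|\Upsilon_2\|$ have entries $O(m^{-1/2})$, while $\Upsilon_1/\|\Upsilon_1\|$ has bounded $\ell_1$ norm. Their inner products with $\Upsilon_1/\|\Upsilon_1\|$ therefore tend to zero. Since $\sqrt m\,\pi_0'\Upsilon_2/\|\Upsilon_2\|\to\sqrt3/2$, the slope equals
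\[
\beta_1\Upsilon_2'\pi/\Upsilon_2'\pi_0+o(1)=\beta_1m\Upsilon_2'\pi+o(1).
\]
Riemann sums give the stated limit. It differs from $\beta_1$ by Chebyshev's integral inequality for strictly monotone functions. At $\theta=1$ the two integrals are $43/5$ and $31/5$.
\end{proof}

If $(\alpha_s,\alpha^*_s)_{s\in\mathbb Z}$ is strictly stationary, then $(\alpha_r,\alpha^*_0)$ has the law of $(\alpha_0,\alpha^*_{-r})$. Hence, for nonnegative or integrable $F$,
\begin{equation}\label{shift}
E\,\frac1m\sum_{r=0}^{m-1}F(\alpha_r,\alpha^*_0)=E\,\frac1m\sum_{s=1-m}^{0}F(\alpha_0,\alpha^*_s).
\end{equation}

\begin{proof}[Proof of Theorem \ref{exact}]
The entries of $MX_s$ are finite linear combinations of increments, and increasing $s$ by one shifts those increments by one. Thus $(\widehat w_s,\widehat\Sigma_s)_{s\in\mathbb Z}$ is strictly stationary, and $MX$ is square integrable.

Fix a nonrandom $v$ with $c'v=1$. For $0\le r<m$ we have $\widehat\Sigma_0\preceq m\bar\Sigma_r$, so
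\[
T^{-1}\|MX\widehat w_r\|^2\le m\,\widehat w_r'\bar\Sigma_r\widehat w_r\le m\,v'\bar\Sigma_rv .
\]
Hence $MX\widehat w_r$ and $z$ are square integrable, and all expectations below exist.

The first order condition in Step 2 is $\bar\Sigma_0\widehat w_0=(\widehat w_0'\bar\Sigma_0\widehat w_0)c$. By (\ref{shift}),
\[
E(T^{-1}X'z)=E\,\frac1m\sum_{r=0}^{m-1}\widehat\Sigma_0\widehat w_r
=E\,\frac1m\sum_{s=1-m}^0\widehat\Sigma_s\widehat w_0=E(\bar\Sigma_0\widehat w_0)=\bar\nu c .
\]
Assumption \ref{a1}(b) gives $E(z'u)=0$. For $c=\one$, the two moment equations follow from $\one'(\pi-\pi_0)=0$ and $\one'\pi_0=1$.

Finally, put $\Delta_i=x_{1+i/m}-x_{i/m}$. If $\bar\Sigma_0v=0$, then $v'(\bx_{2m+s}-\bx_{m+s})=0$ for $1-m\le s\le0$. That is, the matrix $(\Delta_{1+i-j})_{i,j=1}^m$ annihilates $v$. On a path with $\Delta_1=1$ and all other $\Delta_i=0$, this matrix is the identity. So $\det\bar\Sigma_0$ is a nonzero polynomial in the increments. It is almost surely nonzero when they have a density, and then $\bar\nu>0$.
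\end{proof}

\section{Bounds for the Pooled Covariance Matrix}

Assumption \ref{a2} holds throughout Appendices B and C. All statistics are centered, so we take $\mu=0$. Infinite sums over innovations are handled by truncating to finitely many indices and passing to the limit in $L_2$. None of the bounds depends on the number of indices. For a random matrix, write $\|W\|_{L_2}=(E\|W\|^2)^{1/2}$. Let $\omega_k$ and $\widetilde\omega_k$ be independent random signs, and let $\|\cdot\|_{S_p}$ be the Schatten norm.

We use four standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item For even $p\ge2$ and nonrandom matrices $B_k$,
\[
\Big(E\Big\|\sum\omega_kB_k\Big\|_{S_p}^p\Big)^{1/p}\le C\sqrt p\,\max\Big\{\Big\|\Big(\sum B_kB_k'\Big)^{1/2}\Big\|_{S_p},\Big\|\Big(\sum B_k'B_k\Big)^{1/2}\Big\|_{S_p}\Big\}
\]
(Lust-Piquard and Pisier, 1991; Buchholz, 2001). Suppose that the $B_k$ have $m$ rows or $m$ columns, and put $v^2=\max(\|\sum B_kB_k'\|,\|\sum B_k'B_k\|)$. The two sums have the same trace, which is at most $mv^2$. Taking $p$ of order $\log(em)$ gives $\|\sum\omega_kB_k\|_{L_2}\le Cv\sqrt{\log(em)}$.
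\item For independent centered $\zeta_k$ with an independent copy $\widetilde\zeta_k$,
\[
\Big\|\sum_{k\ne l}\zeta_k\zeta_lW_{kl}\Big\|_{L_2}\le4\Big\|\sum_{k,l}\zeta_k\widetilde\zeta_lW_{kl}\Big\|_{L_2}
\]
(Foucart and Rauhut, 2013, Theorem 8.11). If also $|\zeta_k|\le R$, symmetrization and contraction give $\|\sum\zeta_kB_k\|_{L_2}\le2R\|\sum\omega_kB_k\|_{L_2}$.
\item If $Y=\sum Y_k$ is a sum of independent centered $N\times m$ matrices, then (Tropp, 2016)
\[
E\|Y\|^2\le C\log N\,\max(\|EYY'\|,\|EY'Y\|)+C(\log N)^2E\max_k\|Y_k\|^2 .
\]
\item For independent standardized $\zeta_k$ with bounded fourth moments, direct expansion gives $\Var(\zeta'Q\zeta)\le C\|Q\|_F^2$.
\end{enumerate}

For an array $W=(W_{kl})$ of $m\times m$ matrices, let $v(W)$ be the largest of the following four numbers: $\|\sum_{k,l}W_{kl}W_{kl}'\|^{1/2}$; $\|\sum_{k,l}W_{kl}'W_{kl}\|^{1/2}$; the norm of the block matrix with $W_{kl}$ in position $(k,l)$; and the norm of the block matrix with $W_{kl}$ in position $(l,k)$.

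\begin{lem}\label{chaos}
Let $\zeta_k$ be independent and centered with $|\zeta_k|\le R$, and let $Y=\sum_{k,l}\zeta_k\zeta_lW_{kl}$. Then $\|Y-EY\|_{L_2}\le CR^2\log(em)\,v(W)$.
\end{lem}

\begin{proof}
Put $\widetilde Y=\sum_{k,l}\omega_k\widetilde\omega_lW_{kl}$. By (F2), the off-diagonal part of $Y$ has $L_2$ norm at most $16R^2\|\widetilde Y\|_{L_2}$. The centered diagonal part has $L_2$ norm at most $2R^2\|\sum_k\omega_k\widetilde\omega_kW_{kk}\|_{L_2}$. The last sum is the conditional mean of $\widetilde Y$ given the products $\omega_k\widetilde\omega_k$, so its $L_2$ norm is at most $\|\widetilde Y\|_{L_2}$.

Apply (F1) to $\widetilde\omega$, conditionally on $\omega$. Up to a factor $C\sqrt{\log(em)}$, this bounds $\|\widetilde Y\|_{L_2}$ by the sum of the $L_2$ norms of
\[
\sum_k\omega_k[W_{k1},W_{k2},\ldots]\qquad\text{and}\qquad\sum_k\omega_k[W_{k1}',W_{k2}',\ldots].
\]
Both have $m$ rows. A second application of (F1) produces the four numbers in $v(W)$.
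\end{proof}

Write $\xi_i=\Sigma^{-1/2}\bx_i=\sum_k\phi_{i-k}\eta_k=A_i\eta$, where $\phi_j\in\mathbb R^m$ and $A_iA_i'=\sum_j\phi_j\phi_j'=I$. By stationarity, Assumption \ref{a2}(b) says that $\|\sum_tA_{tm+s}'a_t\|^2\le K\sum_t\|a_t\|^2$ for each $s$. For $f\in\ell_2(\mathbb Z)$ it follows that
\begin{equation}\label{frame}
\sum_t\|A_{tm+s}f\|^2\le K\|f\|^2,\quad
\sum_i\|A_if\|^2\le Km\|f\|^2,\quad
\Big\|\sum_if_iA_i\Big\|_F^2\le Km\|f\|^2 .
\end{equation}
The first inequality is obtained by taking adjoints, and the second by summing over $s$. For the third, column $k$ of $\sum_if_iA_i$ is $\sum_if_i\phi_{i-k}=A_{-k}\check f$, where $\check f_l=f_{-l}$, so the second inequality applies.

Each $i\in\{1,\ldots,N\}$ is uniquely $tm+s(i)$ with $1\le t\le T$ and $1-m\le s(i)\le0$. Let $D$ be the $N\times N$ orthogonal projection that subtracts the mean within each class of equal $s(i)$. Fix a unit vector $b$, and define two $N\times m$ matrices. Row $i$ of $G$ is $N^{-1/2}\xi_i'$. The columns of $H$ are indexed by $s$, and row $i$ has the single nonzero entry $T^{-1/2}b'\xi_i$, in column $s(i)$. Put $S_s=\Sigma^{-1/2}\widehat\Sigma_s\Sigma^{-1/2}$ and $\bar S_r=\Sigma^{-1/2}\bar\Sigma_r\Sigma^{-1/2}$. Then
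\begin{equation}\label{GH}
G'DG=\bar S_0,\qquad G'DH=m^{-1/2}[S_{1-m}b,\ldots,S_0b].
\end{equation}
Expand $G=\sum_k\eta_kG_k$ and $H=\sum_k\eta_kH_k$.

\begin{lem}\label{flat}
For $F=G$ or $F=H$, the array $W_{kl}=G_k'DF_l$ satisfies $v(W)\le CT^{-1/2}$.
\end{lem}

\begin{proof}
For both choices of $F$,
\begin{equation}\label{second}
\sum_kF_k'F_k=EF'F=I,\qquad\sum_kF_kF_k'=EFF'\preceq(K/T)I .
\end{equation}
For $G$, the inequality is the third bound in (\ref{frame}). For $H$, it follows from Assumption \ref{a2}(b), since $E\|H'f\|^2=T^{-1}\sum_s\Var(\sum_tf_{tm+s}b'\xi_{tm+s})$.

By (\ref{second}), the first two numbers in $v(W)$ are at most $(K/T)^{1/2}$. The third block matrix factors as $[G_1,G_2,\ldots]'D[F_1,F_2,\ldots]$, so its norm is at most $K/T$.

The fourth number is the supremum of $J=\sum_{k,l}p_l'W_{kl}o_k$ over matrices $\mathsf P=[p_l]$ and $\mathsf O=[o_k]$ of Frobenius norm one. For $F=G$,
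\[
J=\frac1N\sum_{i,j}D_{ij}\tr\{(\mathsf OA_i')(\mathsf PA_j')\}
\le\frac1N\Big(\sum_i\|\mathsf OA_i'\|_F^2\Big)^{1/2}\Big(\sum_j\|\mathsf PA_j'\|_F^2\Big)^{1/2}\le\frac KT .
\]
Here we used $\|D\|\le1$ and applied the second bound in (\ref{frame}) to each row of $\mathsf O$ and $\mathsf P$. For $F=H$, let $o^{(s)}\in\ell_2$ be row $s$ of $\mathsf O$. Since $D_{ij}=0$ unless $s(i)=s(j)$,
\[
J=(NT)^{-1/2}\sum_{i,j}D_{ij}\,(A_io^{(s(i))})'(\mathsf PA_j'b).
\]
The first two bounds in (\ref{frame}) give $\sum_i\|A_io^{(s(i))}\|^2\le K$ and $\sum_j\|\mathsf PA_j'b\|^2\le Km$. So again $J\le K/T$.
\end{proof}

Let $R=(T/\log N)^{1/6}$. Split $\eta_k=\eta_k^{(1)}+\eta_k^{(2)}$, where $\eta_k^{(1)}$ is $\eta_k1\{|\eta_k|\le R\}$ minus its mean. Then $|\eta_k^{(1)}|\le2R$, $\Var\eta_k^{(2)}\le C/R^2$ and $E(\eta_k^{(2)})^4\le C$. A superscript on $G$, $H$, $S_s$ or $\bar S_r$ means that $\eta$ is replaced by the corresponding part, with the $A_i$ unchanged. Define the events
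\[
\mathcal E_r=\{\|\bar S_r-I\|\le1/2,\ \|\bar S_r^{(2)}\|\le1\}.
\]

\begin{lem}\label{pool}
For each nonrandom unit vector $b$, the following hold.
\begin{enumerate}
\item $E\|(\bar S_0-I)b\|^2\le C/T$.
\item $P(\mathcal E_0\cap\cdots\cap\mathcal E_{m-1})\to1$.
\item There is a random variable $\Gamma$ with $E\Gamma^2\le C\delta_T^2$ such that, on $\mathcal E_0$,
\[
\frac1m\sum_{s=1-m}^0|e'(S_s-I)b|\le\Gamma\|e\|\qquad\text{for all }e\in\mathbb R^m .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We have $ES_s=I-\Var(T^{-1}\sum_t\xi_{tm+s})$, so $\|ES_s-I\|\le K/T$. Apply (F4) to each coordinate of $\bar S_0b$. Lemma \ref{flat} with $F=G$ gives
\[
E\|(\bar S_0-E\bar S_0)b\|^2\le C\sum_{k,l}\|W_{kl}b\|^2\le C/T,
\]
which proves (a).

Next, $ES_s^{(1)}=\Var(\eta_0^{(1)})ES_s$ is within $C(R^{-1}+T^{-1})\le C\delta_T$ of $I$. Since $R^2T^{-1/2}\log N=\delta_T$, Lemmas \ref{chaos} and \ref{flat} and (\ref{GH}) give
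\begin{equation}\label{bounded}
\|\bar S_0^{(1)}-I\|_{L_2}\le C\delta_T,\qquad\|Y\|_{L_2}\le C\delta_T,
\end{equation}
where $Y$ has columns $m^{-1/2}(S_s^{(1)}-I)b$, $1-m\le s\le0$.

For the unbounded part, note that $G_k'G_k=N^{-1}\sum_{i=1}^N\phi_{i-k}\phi_{i-k}'\preceq I/N$ and $\sum_k\|G_k\|_F^2=m$. Hence $\sum_k\|G_k\|^4\le1/T$, and so $E\max_k\|\eta_k^{(2)}G_k\|^2\le CT^{-1/2}$. By (F3) and (\ref{second}),
\begin{equation}\label{tail}
E\|\bar S_0^{(2)}\|\le E\|G^{(2)}\|^2\le C\{R^{-2}\log N+T^{-1/2}(\log N)^2\}\le C\delta_T^2 .
\end{equation}
As $DG=DG^{(1)}+DG^{(2)}$, (\ref{bounded}) and (\ref{tail}) imply that $\|\bar S_0-I\|$ and $\|\bar S_0^{(2)}\|$ tend to zero in probability.

To obtain (b), observe that $N\bar S_r$ is the sum of the centered scatter matrices of the $m$ residue classes in $\{\xi_i:r<i\le r+N\}$. A centered scatter matrix can only increase when a point is added. For $0\le r<m$, the index set contains $\{m+1,\ldots,N\}$ and is contained in $\{1,\ldots,N+m\}$. Apply the preceding conclusion to these two sets, which consist of $T-1$ and $T+1$ periods. This controls all $\bar S_r$ and $\bar S_r^{(2)}$ simultaneously.

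For (c), let $\Xi_s=T^{-1/2}MX_s\Sigma^{-1/2}=\Xi_s^{(1)}+\Xi_s^{(2)}$. Then $S_s-S_s^{(1)}=\Xi_s'\Xi_s^{(2)}+(\Xi_s^{(2)})'\Xi_s^{(1)}$. By the Cauchy--Schwarz inequality,
\[
\frac1m\sum_s|e'(S_s-S_s^{(1)})b|\le\big(\|\bar S_0\|^{1/2}+\|\bar S_0^{(1)}\|^{1/2}\big)\|\bar S_0^{(2)}\|^{1/2}\|e\| .
\]
On $\mathcal E_0$ the factor in parentheses is at most $4$, because $\|\bar S_0^{(1)}\|^{1/2}\le\|\bar S_0\|^{1/2}+1$. Also $m^{-1}\sum_s|e'(S_s^{(1)}-I)b|\le\|Y'e\|$. So we may take $\Gamma=\|Y\|+4\|\bar S_0^{(2)}\|^{1/2}$.
\end{proof}

\section{Asymptotic Distributions of the Estimators and the Test}

Let $\zeta$ collect the innovations $\eta$ and $\varepsilon$. Call a series \emph{basic} if it has the form $v'\bx_{tm+s}+\alpha u_{t+h}$, with nonrandom $v,\alpha,s,h$. A stretch $f$ of at most $T$ terms of a basic series can be written as $\mathsf F\zeta$. By Assumption \ref{a2}, $\|\mathsf F\|^2\le K\Var f_t$ and $\|\mathsf F\|_F^2\le T\Var f_t$. Hence, for two basic series, $T^{-1/2}f'g=\zeta'Q\zeta$ with $Q$ symmetric and
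\begin{equation}\label{basic}
\|Q\|_F^2\le K\Var f_t\Var g_t,\qquad\|Q\|^2\le K^2T^{-1}\Var f_t\Var g_t .
\end{equation}
By (F4), sample second moments of standardized basic series have variance $O(1/T)$. The same is true of their sample means.

The next lemma is a standard limit theorem for quadratic forms. We include a proof for the version needed here.

\begin{lem}\label{qf}
If $Q$ is symmetric, $\|Q\|_F=O(1)$, $\|Q\|\to0$ and $\Var(\zeta'Q\zeta)\to1$, then $\zeta'Q\zeta-E\zeta'Q\zeta\xrightarrow{d}N(0,1)$.
\end{lem}

\begin{proof}
By (F4) we may take each $Q$ to be finite. Let $\mathsf L$ be its strictly lower triangular part. Triangular truncation is bounded in $S_4$, uniformly in the dimension (Gohberg and Krein, 1970). Therefore
\[
\|\mathsf L\|^4\le\|\mathsf L\|_{S_4}^4\le C\|Q\|^2\|Q\|_F^2\to0 .
\]
The centered form is the sum of the martingale differences $Q_{kk}(\zeta_k^2-1)+2\zeta_k(\mathsf L\zeta)_k$. Their conditional variances add up to
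\[
\sum_kQ_{kk}^2(E\zeta_k^4-1)+4\sum_kQ_{kk}(E\zeta_k^3)(\mathsf L\zeta)_k+4\|\mathsf L\zeta\|^2 .
\]
This has mean tending to one and variance at most $C(\|\mathsf L\|^2\|Q\|_F^2+\|\mathsf L\|_{S_4}^4)\to0$.

The terms $Q_{kk}(\zeta_k^2-1)$ satisfy the Lindeberg condition, because $\max_k|Q_{kk}|\to0$, $\sum_kQ_{kk}^2=O(1)$, and only two fixed laws occur. The other terms satisfy it because $\sum_kE\{\zeta_k(\mathsf L\zeta)_k\}^4\le C\|Q\|^2\|Q\|_F^2\to0$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Put $a=\nu^{-1/2}\Sigma^{1/2}w$, $e_r=\nu^{-1/2}\Sigma^{1/2}(\widehat w_r-w)$ and $e=m^{-1}\sum_re_r$. Since $\Sigma w=\nu c$, we have $\|a\|=1$ and $e_r\perp a$. The first order condition for $\widehat w_r$ becomes
\begin{equation}\label{foc}
(a+e_r)'\bar S_rb=0\qquad\text{for all }b\perp a .
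\end{equation}
Taking $b=e_r$ gives $e_r'\bar S_re_r=-e_r'(\bar S_r-I)a$. So $\|e_r\|\le2\|(\bar S_r-I)a\|$ on $\mathcal E_r$. Let $\widetilde e_r=e_r1_{\mathcal E_r}$. By Lemma \ref{pool}, $E\|\widetilde e_r\|^2\le C/T$, and with probability tending to one $\widetilde e_r=e_r$ for all $0\le r<m$.

The sequence $(\widetilde e_s,S_s)$ is strictly stationary. For a nonrandom unit vector $b$, identity (\ref{shift}) and Lemma \ref{pool} give
\begin{align}
E\,\frac1m\sum_r\widetilde e_r'S_0\widetilde e_r&=E(\widetilde e_0'\bar S_0\widetilde e_0)\le C/T,\label{r1}\\
E\,\frac1m\sum_r|\widetilde e_r'(S_0-I)b|&\le E(\Gamma\|\widetilde e_0\|)\le C\delta_TT^{-1/2},\label{r2}\\
E\,\frac1m\sum_r|\widetilde e_r'(\bar S_r-I)b|&\le E\{\|\widetilde e_0\|\,\|(\bar S_0-I)b\|\}\le C/T.\label{r3}
\end{align}

(a) By convexity and (\ref{r1}), $\|z-MZ\|^2=T\nu\,e'S_0e=O_p(\nu)$. Also $E\|Z-MZ\|^2\le K\nu$.

(b) Given the regressor, $(z-MZ)'u$ has mean zero and variance at most $K\sigma^2\|z-MZ\|^2$. Moreover $Z'P_{\mathbf j}u=O_p(\sqrt\nu\sigma)$. Therefore
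\begin{equation}\label{zu}
z'u=Z'u+O_p(\sqrt\nu\,\sigma).
\end{equation}
If $d\ne0$, let $b=\Sigma^{1/2}d/(d'\Sigma d)^{1/2}$, which is orthogonal to $a$. By (\ref{foc}), (\ref{r2}) and (\ref{r3}),
\begin{align*}
\frac{z'Xd}{T(\nu d'\Sigma d)^{1/2}}&=\frac1m\sum_r(a+e_r)'(S_0-\bar S_r)b\\
&=\frac1m\sum_ra'(S_0-\bar S_r)b+O_p(\delta_TT^{-1/2}).
\end{align*}
Now $a'S_sb$ differs from $q_s/(T\nu d'\Sigma d)^{1/2}$ by a product of two sample means, whose $L_1$ norm is at most $K/T$. With $\bar q_r=m^{-1}\sum_{s=r-m+1}^rq_s$, we can write
\[
L(d)=T^{-1/2}Z'u+\frac1m\sum_r(q_0-\bar q_r).
\]
The expansion in (b) follows.

The two terms of $L(d)$ are centered, since $w'\Sigma d=0$. They are uncorrelated, since $u$ is independent of the regressor. The first has variance at least $\nu\sigma^2/K$. For the second, convexity and (\ref{shift}) give
\[
E\Big\{\frac1m\sum_r(q_0-\bar q_r)\Big\}^2\le E\,\frac1m\sum_{s=1-m}^0(q_s-\bar q_0)^2=Eq_0^2-E\bar q_0^2\le Eq_0^2 .
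\]
Since $V^*(d)=\Var(T^{-1/2}Z'u)+Eq_0^2$, we obtain $V(d)\le V^*(d)$. The upper bound on $V^*(d)$ follows from (\ref{basic}) and (F4).

Finally, $L(d)$ is a linear combination of forms covered by (\ref{basic}), and the absolute values of the coefficients sum to at most $3$. If $\Var U_t(d)=O(\sigma^2)$, the matrix of $L(d)/V(d)^{1/2}$ has bounded Frobenius norm and operator norm $O(T^{-1/2})$. Lemma \ref{qf} applies.

(c) We have $c'd^*=0$ and $y=\beta_0\mathbf j+\kappa Z+U(d^*)$. Thus
\[
z'z(\widehat\kappa-\kappa)=z'U(d^*)+\kappa z'(Z-z).
\]
Since $e\perp a$, (\ref{r1}) and (\ref{r2}) with $b=a$ give
\[
T^{-1/2}z'(Z-z)=-\sqrt T\nu\{e'(S_0-I)a+e'S_0e\}=O_p(\nu\delta_T).
\]
As $\kappa^2\nu\le\Var(y_t)$, we have $\kappa\nu\delta_T=o(\sqrt\nu\sigma)$. By (a), $z'z/(T\nu)\xrightarrow{p}1$. The claim now follows from (b).

(d) Here $\Cov(Z_t,x_t^A)=\nu$. By (a) and (\ref{basic}),
\[
T^{-1}z'x^A=\nu+O_p\big(\{\nu\Var(x_t^A)/T\}^{1/2}\big)=\nu\{1+o_p(1)\}.
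\]
Apply (b) to $\widehat\beta_1-\beta_1=z'u^A/z'x^A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
The population residual is $u_t^*=u_t+\bx_{tm}'g$, where $g-\beta_1\pi$ is a multiple of $\pi_0$. Hence $c'g=\kappa$ and $g'\Sigma g=\sigma_*^2-\sigma^2$. Both $u_t^*$ and $Z_t$ are centered and uncorrelated with $x_t^A$. By (\ref{basic}) and Theorem \ref{clt}(a),
\[
\|\widehat u-u^*\|=\|P_{X^A}u^*\|=O_p(\sigma_*),\qquad\|P_{X^A}z\|=O_p(\sqrt\nu).
\]
The same two results give $z'Xg=T\nu\kappa+O_p\{(T\nu g'\Sigma g)^{1/2}\}$. Together with (\ref{zu}), this yields
\begin{equation}\label{num}
T^{-1/2}z'\widehat u=T^{-1/2}Z'u+\sqrt T\nu\kappa+O_p\{(\nu g'\Sigma g)^{1/2}\}+o_p(\sqrt\nu\sigma_*).
\end{equation}

Replacing $z$ by $Z$, or $\widehat u$ by $u^*$, changes the standardized sample autocovariances by $O_p(T^{-1/2})$, uniformly in the lag. For $|h|<B$, the standardized sample autocovariances of $Z$ and $u^*$ have $L_2$ error $O(T^{-1/2})$, by (\ref{basic}) and $B=o(\sqrt T)$. Writing $\gamma$ for population autocovariances, we get
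\[
\widehat V=\sum_{|h|<B}(1-|h|/B)\gamma_Z(h)\gamma_{u^*}(h)+o_p(\nu\sigma_*^2).
\]
The spectral density of a basic series is at most $K$ times its own average. So $\sum_h\gamma(h)^2\le K\gamma(0)^2$ by Parseval's identity, and $\widehat V=O_p(\nu\sigma_*^2)$. Also $\widehat V\ge0$, because it is the sum of a product of positive semidefinite sequences. With (\ref{num}), this proves (b).

If $\sigma_*/\sigma\to1$, the same bound applied to $\bx_{tm}'g$ lets us replace $\gamma_{u^*}$ by $\gamma_u$, at a cost of $o(\nu\sigma^2)$. Recall that $V(0)=\sum_{|h|<T}(1-|h|/T)\gamma_Z(h)\gamma_u(h)$. By the Cauchy--Schwarz inequality and $|\gamma_u(h)|\le K\sigma^2/|h|$, both weighted sums equal $\sum_h\gamma_Z(h)\gamma_u(h)+o(\nu\sigma^2)$. Hence $\widehat V/V(0)\xrightarrow{p}1$. Part (a) follows from (\ref{num}) and Lemma \ref{qf}.
\end{proof}

\section{Verification of the Lower Bounds}

\begin{proof}[Proof of Theorem \ref{lower}]
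Take $\beta_0=0$ and put $v=\one/\sqrt m$.

(a) Fix $\tau_1\in(0,\tau)$. Draw $h\sim N(\frac12\log m,1)$ and $d\sim N(0,\tau_1^2M_v/m)$ independently. Set $\beta_1\pi=hv+d$, so that $\beta_1=\sqrt m\,h$. We have $\|d\|\xrightarrow{p}\tau_1$ and $\sqrt m\max_j|d_j|=O_p(\sqrt{\log m})$. So the prior probability of $\mathcal P$ tends to one.

Given $h$ and the regressor series, $y\sim N(hXv,\Omega)$ with $\Omega=I+\tau_1^2XM_vX'/m$. The matrix $XM_vX'$ is a $T\times T$ Wishart matrix with $m-1$ degrees of freedom. Since $m/T\to\infty$, $\|\Omega-(1+\tau_1^2)I\|\xrightarrow{p}0$. The posterior of $h$ is therefore normal with variance
\[
(1+v'X'\Omega^{-1}Xv)^{-1}=\{1+\tau_1^2+o_p(1)\}/T .
\]
Among intervals of a given length, the one centered at the mean has the largest normal probability. So the prior average of the probability in (a) is at most
\[
2\Phi\big(a\{(1+\tau^2)/(1+\tau_1^2)\}^{1/2}\big)-1+o(1).
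\]
Letting $\tau_1\uparrow\tau$ proves the bound.

On $\mathcal P$ we have $\nu=1/m$, $\Var U_t(d^*)\le1+\tau^2$, $V^*(d^*)\le\nu(1+\tau^2)$ and $\Var(y_t)\le1+\tau^2+(\log m)^2$. If $(\log m)^{10}=o(T)$, Theorem \ref{clt}(c) applies along every sequence in $\mathcal P$. Since $V\le V^*$, the bound is attained.

(b) Let $n=\lfloor m/2\rfloor$ and $g=(2n)^{-1/2}(\omega_1,-\omega_1,\ldots,\omega_n,-\omega_n)'$, with a zero appended if $m$ is odd. Then $g$ is a unit vector orthogonal to $v$. Consider the following members of $\mathcal Q$:
\begin{align*}
P_g:&\quad\Sigma=I+\sqrt\Delta(vg'+gv'),&\beta_1\pi&=v+\sqrt\Delta\,g,&\sigma^2&=1;\\
P_0:&\quad\Sigma=I,&\beta_1\pi&=(1+\Delta)v,&\sigma^2&=1+\Delta(1-\Delta).
\end{align*}
Their values of $\beta_1/\sqrt m$ differ by $\Delta$. The pair $(v'\bx_{tm},y_t)$ has the same law under both, and so does $M_v\bx_{tm}$. Under $P_0$ these two components are independent. Under $P_g$ they are dependent only through $g'\bx_{tm}$, whose squared multiple correlation with the pair is
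\[
\varrho^2=\Delta+\frac{\Delta(1-\Delta)^2}{1+\Delta(1-\Delta)}\le2\Delta\le\frac12 .
\]

Let $F_t$ be the standardized linear combination of the pair that attains this correlation. It does not depend on $g$. By Mehler's formula, the likelihood ratio for one period is $\sum_{k\ge0}\varrho^k\mathsf h_k(F_t)\mathsf h_k(g'\bx_{tm})$, where the $\mathsf h_k$ are the orthonormal Hermite polynomials. The $P_0$-mean of the product of the ratios for $g$ and $\widetilde g$ is thus $(1-\varrho^2g'\widetilde g)^{-1}$.

Let $\bar P$ be the mixture of the $P_g$ over the signs, and let $\widetilde g$ be an independent copy of $g$. Then
\[
E_0(d\bar P/dP_0)^2=E(1-\varrho^2g'\widetilde g)^{-T}\le E\exp(4T\Delta|g'\widetilde g|)\to1,
\]
because $g'\widetilde g$ is an average of $n$ independent signs and $T\Delta/\sqrt n\to0$. So the total variation distance between $\bar P$ and $P_0$ tends to zero. The events $|\widetilde\beta_1/\sqrt m-1|<\Delta/2$ and $|\widetilde\beta_1/\sqrt m-1-\Delta|<\Delta/2$ are disjoint. Their probabilities under $\bar P$ and $P_0$, respectively, therefore sum to at most $1+o(1)$.
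\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\small
\item Andreou, E., Ghysels, E. and Kourtellos, A. (2010). Regression models with mixed sampling frequencies. \emph{Journal of Econometrics} 158, 246--261.
\item Babii, A., Ghysels, E. and Striaukas, J. (2024). High-dimensional Granger causality tests with an application to VIX and news. \emph{Journal of Financial Econometrics} 22, 605--635.
\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. \emph{Annals of Statistics} 50, 615--639.
\item Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \emph{Mathematische Annalen} 319, 1--16.
\item Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. \emph{Proceedings of the IEEE} 57, 1408--1418.
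\item Corillon, M., Smeekes, S. and Wilms, I. (2026). Sparse tree-based aggregation for time series regressions. arXiv:2606.03665.
\item Foroni, C., Marcellino, M. and Schumacher, C. (2015). Unrestricted mixed data sampling (MIDAS): MIDAS regressions with unrestricted lag polynomials. \emph{Journal of the Royal Statistical Society A} 178, 57--82.
\item Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.
\item Ghysels, E., Santa-Clara, P. and Valkanov, R. (2004). The MIDAS touch: Mixed data sampling regression models. Working paper.
\item Gohberg, I. C. and Krein, M. G. (1970). \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society.
\item Groenvik, H. and Rho, Y. (2018). A self-normalizing approach to the specification test of mixed-frequency models. \emph{Communications in Statistics -- Theory and Methods} 47, 1913--1922.
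\item Haagerup, U. and Pisier, G. (1993). Bounded linear operators between $C^*$-algebras. \emph{Duke Mathematical Journal} 71, 889--925.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.
\item Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica} 71, 1161--1189.
\item Liu, Y. and Rho, Y. (2018). On the choice of instruments in mixed frequency specification tests. arXiv:1809.05503.
\item Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. \emph{Arkiv f\"or Matematik} 29, 241--260.
\item Miller, J. I. (2018). Simple robust tests for the specification of high-frequency predictors of a low-frequency series. \emph{Econometrics and Statistics} 5, 45--66.
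\item Oymak, S. and Ozay, N. (2019). Non-asymptotic identification of LTI systems from a single trajectory. \emph{Proceedings of the American Control Conference}.
\item Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In \emph{High Dimensional Probability VII}, 173--202. Birkh\"auser.
\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 3683--3710.
\item Zhu, Y. and Bradic, J. (2018). Linear hypothesis testing in dense high-dimensional linear models. \emph{Journal of the American Statistical Association} 113, 1583--1600.
\end{list}

\end{document}
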